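# Learning Cyclical Data without a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier learning and related methods for cyclical data are told the period and the current phase. We study streams that repeat on an unknown and irregular schedule. We measure irregularity by the substring complexity $\delta$ of the sequence of data distributions. It is at most $\Gamma+S$ for a cycle of length $\Gamma$ whose phase jumps $S$ times, and it never exceeds the Lempel–Ziv size of the sequence.

Given two independent samples at each of $n$ steps, our polynomial-time algorithm forecasts the mean of a bounded Hilbert-valued statistic with expected cumulative squared error $\tilde O(\sqrt{n\delta})$. It needs no tuning and tolerates inexact repetition. The same rate follows for the dynamic regret of strongly convex least-squares and logistic regression with bounded data and parameters.

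With unlimited computation, the optimal forecasting error is $\tilde\Theta(\delta)$. We show that for $\delta=n^a$ no polynomial-time forecaster improves our exponent, assuming the planted clique conjecture when $1/2\le a<1$ and its hypergraph version when $0<a<1/2$.

## 1. Introduction

Web traffic, electricity demand and physiological signals pass through the same states again and again, but rarely on schedule. A holiday replaces a working day, a peak arrives an hour late, or one cycle ends early. Fourier learning (Yang et al., 2022) exploits repetition by making the model a periodic function of time, so it needs the period and a reliable clock. Its authors note that production data are only roughly periodic, and they ask for a measure of periodicity that explains how much a learner can gain. We take up this question for a learner that has no clock.

**Problem setup.** Let $\mathcal D_1,\dots,\mathcal D_n$ be unknown distributions, fixed in advance. Let $s$ map each sample into the unit ball of a separable Hilbert space $\mathcal H$. At step $t$ the learner outputs $\hat u_t\in\mathcal H$ and then receives a mini-batch of two samples from $\mathcal D_t$, with statistics $s_t$ and $s'_t$. All samples are independent. With $u_t=\mathbb E s_t$, the goal is to minimize

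$$\mathrm{Reg}=\mathbb E\sum_{t=1}^n\|\hat u_t-u_t\|^2. \tag{1}$$

This is the dynamic regret under squared loss. For a binary label, $u_t$ is a conversion rate. Section 4 treats supervised learning through other choices of $s$. We assume that inner products between statistics can be computed efficiently.

**Motivation.** A learner that knew which past steps resemble the present could average their samples. Without a clock, it must find those steps from noisy data. Long stretches of data can be compared reliably but have few earlier copies. Short stretches have many copies but are hard to recognize. An efficient learner has to combine the advantages of both.

### 1.1. Related Works

**Learning with a regular clock.** Pluralistic averaging (Eichner et al., 2019) and Fourier learning index the model by a known phase. Hadiji et al. (2024) adapt to an unknown but exact period. Zhang et al. (2023) compete with sequences that are sparse in a given dictionary. Restarting a periodic learner after each of $S$ phase jumps gives a bound of order $\Gamma S$, which is linear in $n$ at one jump per cycle.

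**Online learning.** Dynamic regret bounds usually charge for path length (Baby & Wang, 2021). Algorithms with long-term memory charge for every switch of the comparator (Bousquet & Warmuth, 2002; Assos et al., 2026). Both quantities can be linear in $n$ on highly repetitive data.

**Repetitive strings.** Substring complexity comes from data compression (Raskhodnikova et al., 2013; Kociumaka et al., 2023). The closest work in aim is that of Kosoy (2026), who gives efficient predictors for repetitive deterministic sequences. In our problem only the distributions repeat, and the observations may be incompressible.

**Alignment and clustering.** Offline special cases include multi-reference alignment (Romanov et al., 2021), clustering (Even et al., 2024) and forms of tensor estimation (Zhang & Xia, 2018). The last two are known to show gaps between statistical and computational limits, under standard conjectures. These works prescribe the pattern of repetition, whereas ours is arbitrary.

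### 1.2. Our Contributions

For $\delta=n^a$ with $0<a<1$, we obtain the following rates for (1).

| Computation | Upper bound | Lower bound |
|---|---|---|
| Unlimited | $O(\delta\log^2n)$ | $\Omega(\delta)$ |
| Polynomial time | $O(\sqrt{n\delta}\log^{5/2}n)$ | $O(\sqrt{n\delta}\,n^{-\varepsilon})$ is impossible, under Assumption 9 |

The first row is a routine benchmark (Proposition 4). The second is our main result (Theorems 6 and 10). The upper bound is unconditional and does not depend on the dimension. To our knowledge, the optimal polynomial-time rate for noisy repetitive sequences had not been identified before.

## 2. Repetitive Data in Hilbert Spaces

**Notation.** A *window* is a set of consecutive time steps. For a sequence $v$, we write $v[W]$ for its restriction to a window $W$, and $\|v[W]\|^2=\sum_{t\in W}\|v_t\|^2$. The letter $C$ denotes absolute constants that may change from line to line.

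**Definition 1** (Substring complexity). *Let $d_\ell(v)$ be the number of distinct strings $v[W]$ with $|W|=\ell$. Set $\delta(v)=\max_\ell d_\ell(v)/\ell$.*

Always $1\le\delta(u)\le\delta(\mathcal D)$, and i.i.d. data have $\delta=1$.

**Lemma 2.** *(i) Suppose $v_t$ is a function of a phase in $\mathbb Z/\Gamma\mathbb Z$ that advances by one at all but $S$ steps. Then $\delta(v)\le\Gamma+S$.*

*(ii) Suppose $v$ splits into $z$ phrases, each a single symbol or a copy of a window that starts earlier. Then $\delta(v)\le z$.*

Part (i) allows pauses, skips and resets at unknown times. Part (ii) allows different kinds of days, weeks built from those days, and deeper nesting.

### 2.1. Earlier Copies at Every Scale

Padding with zeros increases $\delta$ by at most one, so for upper bounds we take $n=2^L$ with $L\ge1$. The *dyadic intervals* are the nodes of the tree obtained by repeatedly halving $\{1,\dots,n\}$.

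**Lemma 3.** *Fix $v$ and a dyadic length $\ell$. Each dyadic interval $I$ of length $\ell$ can be given a rank $r(I)\ge0$ and pairwise disjoint windows $W_1(I),\dots,W_{r(I)}(I)$ such that:*

1. *each $W_i(I)$ ends before $I$ begins, and $v[W_i(I)]=v[I]$;*
2. *for every integer $R\ge1$, at most $38\,\delta(v)R$ intervals have rank below $R$;*
3. *for each $i$, every time step lies in $W_i(I)$ for at most three intervals $I$.*

Lemmas 2 and 3 are proved in Appendix A. The count in part 2 adapts the block-tree argument of Kociumaka et al. (2023).

### 2.2. The Statistical Benchmark

**Proposition 4.** *An exponential-time forecaster achieves $\mathrm{Reg}\le\|u-v\|^2+C\delta(v)L^2$ for every $v\in\mathcal H^n$. For each integer $m\le n$, every forecaster has $\mathrm{Reg}\ge m$ on some scalar stream with $\delta(u)\le m+1$.*

The proof is in Appendix B.

**Example 1.** *Take $\sqrt n$ cycles of length $\Gamma=\sqrt n$, with the phase reset arbitrarily at the start of each cycle. The path length, the number of switches and the restart bound can all be of order $n$. Proposition 4 gives $\tilde O(n^{1/2})$, and the next section gives $\tilde O(n^{3/4})$ in polynomial time.*

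## 3. Nested Patch Matching

Our forecaster averages past windows, as in non-local means (Buades et al., 2005) and its iterated versions (Kervrann & Boulanger, 2006). It starts from one long window, then repeatedly halves the length and doubles the number of windows averaged.

### 3.1. Refining an Average

Fix a length $\ell$ and identify each window with its starting time. For a vector $\omega$ of weights on these windows, write $v[\omega]=\sum_W\omega_Wv[W]$.

Let $\Omega_\ell(R)$ be the set of probability vectors that put mass at most $1/R$ on any $\ell$ consecutive starting times. It contains the uniform weights on any $R$ disjoint windows. For an interval $I$ of length $\ell$, let $\Omega_I(R)$ be the subset supported on windows that end before $I$ begins.

Given $\alpha\in\Omega_I(R)$, we want weights in $\Omega_I(2R)$ that carry nearly the same signal. Minimizing $\|s[\omega-\alpha]\|^2$ would also fit the noise. We instead use both samples and set

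$$Q(\omega)=\langle s[\omega-\alpha],\,s'[\omega-\alpha]\rangle .$$

This function need not be convex. A *refinement* of $\alpha$ is any $\omega\in\Omega_I(2R)$ satisfying

$$\langle\nabla Q(\omega),\omega-\beta\rangle\le1\qquad\text{for all }\beta\in\Omega_I(2R). \tag{2}$$

**Lemma 5.** *If $\Omega_I(2R)$ is nonempty, a refinement can be computed with $O(\ell^2)$ linear programs. With probability at least $1-1/n$, simultaneously for all $I$, $R$, $\alpha\in\Omega_I(R)$, refinements $\omega$ of $\alpha$, and $\beta\in\Omega_I(2R)$,*

$$\|u[\omega-\beta]\|^2\le\Big(1+\frac1L\Big)\|u[\alpha-\beta]\|^2+C\Big(L^2+\sqrt{L\ell/R}\Big). \tag{3}$$

The proof is in Appendix C. Each refinement behaves like an approximate projection of the unobserved signal. The added error scales as $\sqrt{\ell/R}$, although the noise in the average can have energy $\ell/R$. The use of stationary points of a debiased nonconvex quadratic follows an idea of Loh & Wainwright (2015).

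### 3.2. The Forecaster

The learner does not know which windows are true copies, or when there are enough of them to refine. It tries every choice. This takes polynomial time because the tree has depth $\log_2n$. The resulting forecasts are combined as specialists (Freund et al., 1997).

**Algorithm 1** (Nested patch matching). At each step $t$:

1. For each dyadic interval $I$ beginning at $t$, longest first, build a list of entries $(\omega,R)$ with $\omega\in\Omega_I(R)$.
   - *Seed.* For each window of length $|I|$ ending before $t$, add its point mass with $R=1$.
   - *Inherit.* For each entry of the parent of $I$, replace every window by its left or right half, according to which half $I$ is. Add the result $(\alpha,R)$.
   - *Refine.* For each inherited $(\alpha,R)$ with $\Omega_I(2R)\ne\emptyset$, also add $(\omega,2R)$, where $\omega$ is a refinement of $\alpha$.
2. Give each new entry $e$ weight $\pi_e=1$. It is active during $I$, where it forecasts $(e_\tau)_{\tau\in I}=s[\omega]$.
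3. Output the $\pi$-weighted mean $\hat u_t$ of the active forecasts, with $\hat u_1=0$.
4. Multiply each active weight by $\exp\big((\|\hat u_t-s_t\|^2-\|e_t-s_t\|^2)/8\big)$.

A list at depth $j$ has at most $n2^j$ entries, so there are at most $2n^3$ entries in total. The algorithm accesses the data only through inner products. For $t\ge2$, its forecast is an explicit convex combination of $s_1,\dots,s_{t-1}$.

### 3.3. Regret Analysis

**Theorem 6.** *In the setting of Section 1, Algorithm 1 runs in polynomial time and satisfies*

$$\mathrm{Reg}\le C\inf_{v\in\mathcal H^n}\Big\{L^3\|u-v\|^2+L^{5/2}\sqrt{n\,\delta(v)}\Big\}. \tag{4}$$

The proof is in Appendix D. Taking $v=u$ gives the rate $\tilde O(\sqrt{n\delta})$. Other choices of $v$ cover streams whose cycles agree only approximately.

The rate has a short informal explanation. By Lemma 3, a typical interval of length $\ell$ has at least about $R=n/(\delta\ell)$ earlier copies. By Lemma 5, refining all intervals of this length costs about $(n/\ell)\sqrt{\ell/R}=\sqrt{n\delta}$. This cost is the same at every scale.

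## 4. Extension to Supervised Learning

Let $f(w;x,y)$ be a loss that is continuous and convex on a compact convex parameter set $\mathcal W$. Write $F_P(w)=\mathbb E_Pf(w;x,y)$.

**Assumption 7.** *(i) For all distributions $P,P'$, the function $F_P-F_{P'}$ is Lipschitz on $\mathcal W$ with constant $\Lambda\|\mathbb E_Ps-\mathbb E_{P'}s\|$.*

*(ii) For some $\mu>0$, each $F_{\mathcal D_t}$ has a minimizer $w_t^*$ with $F_{\mathcal D_t}(w)-F_{\mathcal D_t}(w_t^*)\ge\mu\|w-w_t^*\|^2$ on $\mathcal W$.*

Let $w_t$ minimize the loss on past samples, weighted by the coefficients of $\hat u_t$.

**Corollary 8.** *Under Assumption 7,*

$$\mathbb E\sum_{t=2}^n\big(F_{\mathcal D_t}(w_t)-F_{\mathcal D_t}(w_t^*)\big)\le\frac{C\Lambda^2}{\mu}L^{5/2}\sqrt{n\,\delta(\mathcal D)}.$$

*Let $\mathcal W$ be the unit ball and $\|x\|\le1$. Then least squares with $|y|\le1$ and logistic regression with $y=\pm1$ satisfy (i) for a suitable $s$ and an absolute constant $\Lambda$. They satisfy (ii) with $\mu=\mu_0/C$ whenever $\mathbb E_{\mathcal D_t}xx^\top\succeq\mu_0I$ for all $t$.*

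The proof is in Appendix E. Both the features and the labels may change distribution over time.

## 5. A Computational Lower Bound

Let $\mathcal G_k(M)$ be the $k$-uniform hypergraph on $M$ vertices in which each hyperedge appears independently with probability $1/2$. Let $\mathcal G_k(M,\kappa)$ be the same model with a uniformly random set of $\kappa$ vertices made complete.

**Assumption 9** ($\mathrm{PC}_k$). *For every $\eta>0$ and every sequence $\kappa_M\le M^{1/2-\eta}$, no randomized polynomial-time test distinguishes $\mathcal G_k(M)$ from $\mathcal G_k(M,\kappa_M)$ with error probabilities tending to zero.*

For $k=2$ this is the planted clique conjecture, used for statistical lower bounds since Berthet & Rigollet (2013). For $k\ge3$ it is the standard hypergraph version (Zhang & Xia, 2018; Brennan & Bresler, 2020).

**Theorem 10.** *Let $k\ge2$, $1/k\le a<1$ and $\varepsilon>0$. Under $\mathrm{PC}_k$, no randomized polynomial-time forecaster achieves $\mathrm{Reg}=O(n^{(1+a)/2-\varepsilon})$ on all streams with $s_t,s'_t\in\{-1,1\}$ and $\delta(u)\le n^a$.*

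The proof is in Appendix F. The hard stream consists of days of many unknown types. One type encodes the hidden clique, and the reduction generates the others. The types are exchangeable, so a good forecaster must also predict the hidden one. Taking $x\equiv1$ transfers the lower bound to least squares.

## 6. Conclusion and Discussions

A stream can be learned efficiently without its period or phase, provided that its distributions repeat enough. Under planted clique assumptions, the best worst-case error per step in polynomial time is $\sqrt{\delta/n}$ up to factors $n^{o(1)}$, for $\delta=n^a$ with $0<a<1$. This is the square root of the statistical optimum.

Several questions remain. The lower bound concerns the whole class $\delta\le n^a$, and narrower families may be easier. Our analysis needs the second sample to remove the bias caused by unknown noise variances, and we do not know whether one sample suffices. Finally, the running time is a polynomial of high degree, and we make no claim of practical efficiency.

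# Appendix

## A. Proofs of Lemmas 2 and 3

**Lemma 2.** In (i), at most $S(\ell-1)$ windows of length $\ell$ contain an exceptional transition. The content of every other window is determined by its initial phase. Hence $d_\ell\le\Gamma+S(\ell-1)$.

In (ii), the leftmost occurrence of a string cannot lie inside a copied phrase. It therefore contains the last position of some phrase, and $d_\ell\le z\ell$. ∎

**Lemma 3.** Write $\delta=\delta(v)$. Give the first and last intervals of length $\ell$ rank zero. For any other interval $I$, let $I^+$ be the union of $I$ and its two neighbors. Let $p(I)$ be the start of the leftmost occurrence of $v[I^+]$.

Put two intervals in the same *class* if they have the same value of $\lfloor p(I)/\ell\rfloor$ and their indices agree modulo 3. Let $r(I)$ be the number of earlier members of the class of $I$, and let $I_i$ be the $i$-th most recent one.

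The windows $I_i^+$ are pairwise disjoint and end before $I$ begins. Since $|p(I)-p(I_i)|<\ell$,

$$[\,p(I)+\ell,\;p(I)+2\ell\,)\subset[\,p(I_i),\;p(I_i)+3\ell\,).$$

The left window has content $v[I]$, and the right one has content $v[I_i^+]$. So $I_i^+$ contains a copy $W_i(I)$ of $v[I]$, which proves part 1. Part 3 holds because $I\mapsto I_i$ is injective and each time lies in at most three enlarged intervals.

For part 2, choose one representative $p$ for each value of $\lfloor p(I)/\ell\rfloor$ of a given parity. These representatives are more than $\ell$ apart. All but at most two satisfy $\ell\le p\le n-4\ell+1$.

For each such $p$, the $\ell$ windows of length $4\ell$ starting at $p-\ell+1,\dots,p$ contain $[p,p+3\ell)$. Each is therefore the leftmost occurrence of its own content. Their starts are all distinct, so their contents are too. Since $d_{4\ell}\le4\ell\delta$, each parity has at most $4\delta+2\le6\delta$ representatives.

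There are thus at most $36\delta$ classes, and at most $36\delta R+2\le38\delta R$ intervals of rank below $R$. ∎

## B. Proof of Proposition 4

A *plan* partitions time into windows. Each window is either a single free step or is declared a copy of an earlier disjoint window. Following the declarations groups all times by the free step they lead to. There are at most $(n+1)^{2z}$ plans with $z$ pieces.

For each plan, forecast by the running mean of $s_t$ within the current group. We use two standard facts about squared loss on the unit ball (Cesa-Bianchi & Lugosi, 2006, Chapter 3). The running mean has regret $O(L)$ against any constant. Exponential weights has regret at most $8\ln(1/\pi)$ against an expert of prior mass $\pi$.

Give each plan with $z$ pieces prior mass at least $2^{-z}(n+1)^{-2z}$. Taking expectations, $\mathrm{Reg}\le\|u-v\|^2+CzL$ whenever $v$ is constant on the groups of such a plan.

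Given $v$, take the maximal dyadic intervals of positive rank, with sources $W_1(I)$, and leave the uncovered steps free. Every piece has rank zero or has a parent of rank zero. Lemma 3 gives $z\le C\delta(v)L$.

For the lower bound, let $u_1,\dots,u_m$ be independent uniform signs, let the remaining means be zero, and add no noise. Then $d_\ell(u)\le m+1$, and each of the first $m$ steps costs at least one in expectation. ∎

## C. Proof of Lemma 5

Write $\xi=s-u$ and $\xi'=s'-u$ for the two noise sequences.

**Lemma 11.** *With probability at least $1-1/n$, the following holds for all $\ell$, all integers $R\ge1$, all $\alpha,\alpha',\beta\in\Omega_\ell(R)$ and both $\nu\in\{\xi,\xi'\}$. With $\rho=\sqrt{\ell/R}$,*

$$\|\nu[\beta]\|\le C(\rho+\sqrt L), \tag{5}$$

$$|\langle\xi[\alpha],\xi'[\beta]\rangle|\le C\sqrt L\,(\rho+\sqrt L), \tag{6}$$

$$|\langle u[\alpha-\alpha'],\nu[\beta]\rangle|\le C\sqrt L\,\big(\|u[\alpha-\alpha']\|+\rho\big). \tag{7}$$

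*Proof.* Cut the starting times into slots of $\ell$ consecutive values, the last possibly shorter. Call a set $A$ of windows *sparse* if it has at most one start in each slot. Write $\nu[A]=\sum_{W\in A}\nu[W]$.

*Step 1: fixed sparse sets.* Each time lies in at most two windows of a sparse set $B$. For fixed $g\in\mathcal H^\ell$, we can therefore write $\langle g,\nu[B]\rangle=\sum_t\langle c_t,\nu_t\rangle$ with $\sum_t\|c_t\|^2\le2|B|\|g\|^2$. Hoeffding's inequality gives

$$\Pr\Big(|\langle g,\nu[B]\rangle|>2\|g\|\sqrt{|B|x}\Big)\le2e^{-x}. \tag{8}$$

Next suppose that $A$ consists of $b\ge1$ disjoint windows. The $\ell$ coordinates $Z_i$ of $\nu[A]$ are then independent. Each is a sum of $b$ independent centered vectors of norm at most 2. The Hilbert-space Hoeffding inequality (Pinelis, 1994, Theorem 3.5) states that such a sum satisfies $\Pr(\|Z_i\|>r)\le2e^{-r^2/(8b)}$.

Integrating the tail gives $\mathbb E e^{\|Z_i\|^2/(24b)}\le2$. By Markov's inequality, $\|\nu[A]\|^2\le24b(\ell+x)$ except with probability $e^{-x}$. Any sparse set splits by slot parity into two families of disjoint windows, so

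$$\Pr\Big(\|\nu[A]\|>10\sqrt{|A|(\ell+x)}\Big)\le2e^{-x}. \tag{9}$$

*Step 2: all sparse sets.* For each $\ell$, there are at most $(3n)^m$ triples $(A,A',B)$ of sparse sets of total size $m$. Take $x=CmL$. Apply (9) to $A$ and $B$. Apply (8) with $g=u[A]-u[A']$, and also, conditionally on $\xi$, with $g=\xi[A]$ and $\nu=\xi'$. A union bound shows that, with probability at least $1-1/n$, all triples satisfy

$$\begin{aligned}
\|\nu[B]\|&\le C\big(\sqrt{m\ell}+m\sqrt L\big),\\
|\langle\xi[A],\xi'[B]\rangle|&\le Cm\sqrt L\,\big(\sqrt{m\ell}+m\sqrt L\big),\\
|\langle u[A]-u[A'],\nu[B]\rangle|&\le Cm\sqrt L\,\|u[A]-u[A']\|.
\end{aligned} \tag{10}$$

*Step 3: all weights.* Fix data satisfying (10), and fix $\alpha,\alpha',\beta$. We use Maurey's sampling argument. Independently in each slot, select at most one window, choosing $W$ with probability $R\alpha_W$. This is possible because each slot has mass at most $1/R$. The resulting sparse set $A$ has mean indicator $R\alpha$. Draw $A'$ and $B$ independently from $\alpha'$ and $\beta$ in the same way.

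Over this sampling,

$$\mathbb Em^2\le12R^2,\qquad \mathbb E\|u[A]-u[A']\|^2\le R^2\|u[\alpha-\alpha']\|^2+2R\ell .$$

Take expectations in (10) and apply the Jensen and Cauchy–Schwarz inequalities. Dividing the three lines by $R$, $R^2$ and $R^2$ gives (5), (6) and (7). ∎

**Computing a refinement.** We use the Frank–Wolfe method (see Lacoste-Julien, 2016), started at a vertex of $\Omega_I(2R)$. One linear program either verifies (2) or finds a violating vertex $\beta$. In the second case,

$$Q(\omega+\tau(\beta-\omega))\le Q(\omega)-\tau+4\ell\tau^2 .$$

The step $\tau=1/(8\ell)$ lowers $Q$ by at least $1/(16\ell)$. Since $|Q|\le4\ell$, at most $128\ell^2$ steps occur. The iterates have polynomial bit length.

**Proof of (3).** Work on the event of Lemma 11, and note that $\alpha,\beta,\omega\in\Omega_\ell(R)$. Put $X=u[\omega-\beta]$ and $Y=u[\alpha-\beta]$, so that $X-Y=u[\omega-\alpha]$. Condition (2) reads

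$$\langle s[\omega-\alpha],s'[\omega-\beta]\rangle+\langle s'[\omega-\alpha],s[\omega-\beta]\rangle\le1 .$$

Substitute $s=u+\xi$ and $s'=u+\xi'$. The terms without noise sum to

$$2\langle X-Y,X\rangle=\|X\|^2-\|Y\|^2+\|X-Y\|^2 .$$

Bound the terms with one noise factor by (7), and those with two by (6). This yields

$$\|X\|^2-\|Y\|^2+\|X-Y\|^2\le C\sqrt L\,\big(\|X-Y\|+\|X\|+\rho+\sqrt L\big).$$

Now use

$$C\sqrt L\,\|X-Y\|\le\|X-Y\|^2+C^2L,\qquad C\sqrt L\,\|X\|\le\frac{\|X\|^2}{L+1}+C^2L^2 .$$

Rearranging gives (3). ∎

## D. Proof of Theorem 6

Fix $v$, and write $\delta=\delta(v)$, $h=u-v$ and $V=\|h\|^2$.

### D.1. Aggregation

For $\|s\|\le1$, the function $x\mapsto e^{-\|x-s\|^2/8}$ is concave on the unit ball. Hence step 4 never increases the total weight, and no weight exceeds $2n^3$. Every entry $e$ of an interval $I$ therefore satisfies

$$\sum_{t\in I}\big(\|\hat u_t-s_t\|^2-\|e_t-s_t\|^2\big)\le8\ln(2n^3).$$

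Rounding each exponential down with relative error at most $1/n$ changes this bound by $O(1)$.

Identify an entry by its seed and its sequence of inherit and refine operations. These labels do not depend on the data. Both $\hat u_t$ and $e_t$ are determined before step $t$, so for every fixed label,

$$\mathbb E\|\hat u[I]-u[I]\|^2\le\mathbb E\|s[\omega]-u[I]\|^2+CL. \tag{11}$$

### D.2. Choosing the comparison entries

Use the ranks and windows of Lemma 3 for $v$. We descend the dyadic tree and assign each visited interval a level $R_I\in\{0,1,2,4,\dots\}$. When $R_I\ge1$, we also choose an entry $(\omega_I,R_I)$ from its list.

The root has level zero and is called *stalled*. Let $I$ be a child of an interval of level $R$, and put $R^+=\max(1,2R)$. If $R\ge1$, let $\alpha_I$ be the weights inherited from the parent's chosen entry.

- If $r(I)\ge R^+$, then $I$ is *promoted* and $R_I=R^+$. Let $\beta_I\in\Omega_I(R_I)$ be uniform on $W_1(I),\dots,W_{R_I}(I)$. If $R=0$, choose the seed $\omega_I=\beta_I$. Otherwise let $\omega_I$ be the algorithm's refinement of $\alpha_I$.
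- If $r(I)<R^+$, then $I$ is *stalled* and $R_I=R$. If $R\ge1$, choose $\omega_I=\alpha_I$.

Stop descending when $R_I\ge|I|$ or $|I|=1$. The resulting *leaves* partition time. The leaves and the labels of their entries depend only on $v$, so (11) applies to them.

The parent of a visited interval of length $\ell$ has level below $2\ell$, hence at most $\ell$. Thus $R_I\le2\ell$ if $I$ is promoted, and $R_I\le\ell$ if it is stalled.

### D.3. Counting intervals

Let $M(\ell,R)$ be the number of promoted intervals of length $\ell$ and level $R$. Suppose the nearest stalled ancestor of such an interval is $i$ generations above it. That ancestor has level $R/2^i$, or level zero when $2^i=2R$. In both cases its rank is below $2R/2^i$.

By Lemma 3 there are at most $76\delta R/2^i$ such ancestors. Each has $2^i$ descendants of length $\ell$. Summing over $i\le L$,

$$M(\ell,R)\le\min\{76\,\delta RL,\;n/\ell\}.$$

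We will use the bound $\sum_x\min\{Ax,B/x\}\le C\sqrt{AB}$, valid when $x$ runs over powers of $\sqrt2$. Taking $x=\sqrt{\ell R}$ for each fixed $\ell$ gives

$$\sum_{I\text{ promoted}}\sqrt{|I|/R_I}\;\le\sum_\ell\sum_R\min\Big\{76\,\delta L\sqrt{\ell R},\frac n{\sqrt{\ell R}}\Big\}\le CL\sqrt{n\delta L}. \tag{12}$$

Since $R\le2\ell$, at most $C\delta\ell L$ intervals of length $\ell$ are promoted. A stalled interval of length $\ell$ has rank below $2\ell$, so there are at most $76\delta\ell$ of them. Therefore

$$\#\{\text{visited intervals}\}\le\sum_\ell\min\{C\delta\ell L,\;n/\ell\}\le C\sqrt{n\delta L}. \tag{13}$$

### D.4. Accumulated error

For a promoted interval, put $E_I=\|u[\beta_I]-v[I]\|^2=\|h[\beta_I]\|^2$. By convexity,

$$E_I\le\frac1{R_I}\sum_{i\le R_I}\|h[W_i(I)]\|^2\le\sum_{i\le r(I)}\frac{\|h[W_i(I)]\|^2}{i}.$$

By part 3 of Lemma 3, the intervals of any one length contribute at most $3V(1+\ln n)$. Hence

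$$\sum_{I\text{ promoted}}E_I\le CL^2V. \tag{14}$$

Define $B_I=\|u[\omega_I]-v[I]\|^2$ and $B_I^-=\|u[\alpha_I]-v[I]\|^2$, each taken as zero when the weights are undefined. The values $B^-$ of two siblings sum to the value $B$ of their parent. A stalled interval has $B_I=B_I^-$.

Work on the event of Lemma 11. For a refined entry, apply (3) with $\beta=\beta_I$. Using $\|a+b\|^2\le(1+1/L)\|a\|^2+(1+L)\|b\|^2$ twice, we get

$$B_I\le\Big(1+\frac1L\Big)^3B_I^-+C\Big(LE_I+L^2+\sqrt{L|I|/R_I}\Big).$$

This also holds for seeds, where $B_I=E_I$. The tree has depth $L$, so each added term is amplified by at most $(1+1/L)^{3L}\le e^3$. By (12), (13) and (14),

$$\sum_{\text{leaves}}B_I\le C\big(L^3V+L^{5/2}\sqrt{n\delta}\big).$$

A leaf of positive level has $R_I\ge|I|$. Inequality (5) then gives

$$\|s[\omega_I]-u[I]\|^2\le3B_I+3\|h[I]\|^2+CL .$$

Outside the event of Lemma 11, these errors total at most $4n$, which adds at most 4 in expectation. A leaf of level zero is a single step of rank zero. There are at most $38\delta$ such leaves, each costing at most 4, and $\delta\le\sqrt{n\delta}$.

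Summing (11) over the other leaves and using (13) proves (4). ∎

## E. Proof of Corollary 8

Let $P_t$ be the weighted empirical distribution with $\mathbb E_{P_t}s=\hat u_t$. Let $\Delta_t=F_{\mathcal D_t}(w_t)-F_{\mathcal D_t}(w_t^*)$. Since $w_t$ minimizes $F_{P_t}$, Assumption 7 gives

$$\Delta_t\le\Lambda\|\hat u_t-u_t\|\,\|w_t-w_t^*\|\le\Lambda\|\hat u_t-u_t\|\sqrt{\Delta_t/\mu}.$$

Thus $\Delta_t\le\Lambda^2\|\hat u_t-u_t\|^2/\mu$, and Theorem 6 applies with $v=u$.

For least squares, take $s=(xx^\top,yx)/\sqrt2$. Differentiating the risk shows that $\Lambda=4$ works.

For logistic regression, write $\ln(1+e^{-z})=\sum_jc_jz^j$, which converges for $|z|<\pi$. Take

$$s=\big(2^{-(j+1)/2}(yx)^{\otimes j}\big)_{j\ge0}.$$

Then $\|s\|\le1$, and the inner product of two statistics is $1/(2-y\tilde y\langle x,\tilde x\rangle)$. For a tensor $Z$, the map $w\mapsto\langle Z,w^{\otimes j}\rangle$ is $j\|Z\|$-Lipschitz on the unit ball. Cauchy–Schwarz gives (i) with $\Lambda^2=\sum_jj^2c_j^22^{j+1}<\infty$.

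Both scalar losses have second derivative bounded below by a positive constant on $[-1,1]$. This gives (ii). ∎

## F. Proof of Theorem 10

Suppose that such a forecaster exists, and clip its forecasts to $[-1,1]$. We build a test for hypergraphs on $M$ vertices. Constants in this section may depend on $k$, $a$ and the forecaster. Set

$$N=\lfloor M/k\rfloor,\quad \eta=\min\{\varepsilon/k,1/4\},\quad J=\lceil N^{1/2+\eta}\rceil,\quad m=\lceil N^{(ka-1)/(1-a)}\rceil .$$

Then $(mN^k)^a\asymp mN$.

It suffices to treat the planted model in which each vertex joins the clique independently with probability $1/J$. Indeed, that clique has size at most $2M/J\le M^{1/2-\eta/2}$ with probability $1-o(1)$, and it is uniform given its size. A test with vanishing error in this model therefore has vanishing error for some sequence of sizes allowed by Assumption 9.

### F.1. A random stream

A *season* consists of $N$ days. Each day has $N^{k-1}$ steps, indexed lexicographically by $[N]^{k-1}$.

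A season has $J$ independent day types. The mean sequence of type $c$ is $1/3$ times the indicator of $A_{c,2}\times\dots\times A_{c,k}$. Each set $A_{c,j}$ contains each element of $[N]$ independently with probability $1/J$. Each day independently has type $c$ with probability $1/(2J-1)$, for every $c$, and otherwise has mean zero. The observations are independent signs with these means.

Concatenate $m$ independent seasons. Pad with zero means to length $n=C_1mN^k$, where $C_1$ is a large constant.

By Chernoff's bound, with probability $1-\exp(-N^{\Omega(1)})$, all set sizes and all counts of days of each type are within a factor two of their means. We bound $\delta(u)$ on this event using Lemma 2(ii).

The indicator of $A_{c,j}\times\dots\times A_{c,k}$ consists of $|A_{c,j}|$ copies of the next shorter pattern, separated by runs of zeros. A run of zeros needs at most two phrases. By induction, each type needs $O(N/J)$ phrases. Every further day needs at most two. Hence $\delta(u)=O(mN)$, which is at most $n^a$ when $C_1$ is large.

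Since $n^{(1+a)/2}\asymp mN^{(k+1)/2}$ and $n\ge N$, the forecaster's expected total error on this random stream is

$$O\big(mN^{(k+1)/2-\varepsilon}\big). \tag{15}$$

### F.2. Embedding the hypergraph

Choose one season uniformly at random, and simulate all the others. For the chosen season, take $k$ disjoint sets of $N$ input vertices. The first set indexes days and the others index steps within a day. Each step then corresponds to a distinct potential hyperedge.

We turn each hyperedge bit into two signs by the cloning device of Brennan et al. (2019). Let $P$ be the law of two independent signs of mean $1/3$, and let $U$ be uniform on $\{-1,1\}^2$. Since $(4/3)^2\le2$, the measure $2U-P$ is a probability distribution. Sample from $P$ if the hyperedge is present, and from $2U-P$ otherwise. A clique hyperedge produces $P$, and a fair bit produces $U$.

Next generate types $2,\dots,J$ independently. For each day and each of these types, with probability $1/(2J-1)$ replace that day by fresh observations of that type, these alternatives being mutually exclusive. Call the remaining days *retained*.

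In the planted case, a day is retained and belongs to the clique with probability

$$\frac J{2J-1}\cdot\frac1J=\frac1{2J-1}.$$

Call these days type 1. The stream then has exactly the law of Section F.1, independently of which season was chosen.

### F.3. The test

Run the forecaster on the stream. For each retained day, compute

$$G=\sum_{t\in\text{day}}(2\hat u_ts_t-\hat u_t^2).$$

Report a clique if some retained day has $G>4\ln N$. The whole test takes polynomial time.

**No clique.** Condition on which days are retained. On those days, each $s_t$ is a uniform sign independent of the past. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{G/2}\le1$. A union bound shows that the test errs with probability at most $1/N$.

**Planted clique.** The chosen season is uniform, and its $J$ types are exchangeable. By (15), the expected error on its type-1 days is

$$O\big(N^{(k+1)/2-\varepsilon}/J\big)=O\big(N^{k/2-\eta-\varepsilon}\big).$$

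With probability $1-o(1)$, the sum of $u_t^2$ over these days is $\Omega((N/J)^k)=\Omega(N^{k/2-k\eta})$. The ratio of the two bounds is $O(N^{-\varepsilon/k})$.

For a day, write $K=\sum u_t^2$ and $E=\sum(\hat u_t-u_t)^2$. By Markov's inequality, with probability $1-o(1)$ some type-1 day has $E\le K/5$ and $K=\Omega((N/J)^{k-1})=N^{\Omega(1)}$.

For every day, $G=K-E+2\sum\hat u_t\xi_t$. Condition on the means and on the retained days. Hoeffding's lemma, applied one step at a time, gives

$$\mathbb E\exp\Big(-\tfrac18\sum\hat u_t\xi_t-\tfrac1{128}\sum\hat u_t^2\Big)\le1 .$$

Hence, with probability at least $1-1/N$, every retained day satisfies

$$-2\sum\hat u_t\xi_t\le\tfrac18\sum\hat u_t^2+32\ln N\le\tfrac14(K+E)+32\ln N .$$

The type-1 day found above then has $G\ge K/2-32\ln N$, which exceeds $4\ln N$ for large $N$. Both error probabilities tend to zero, contradicting $\mathrm{PC}_k$. ∎
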